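# SPHERE: Almost-Linear-Time Bootstrapping with a Polynomial Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

Packed homomorphic encryption is the usual tool for training models on encrypted data. In packed schemes, every mask and every product consumes part of the modulus, and the known ways to bootstrap them need a modulus superpolynomial in the ring dimension $N$. Schemes with a polynomial modulus exist, but the best of them spend $\tilde O(N)$ time on each refreshed bit. We present **SPHERE**, a scheme with $\Omega(N)$ slots in which masks, arbitrary slot permutations, and multiplications by encrypted bits increase the error only additively. For every constant $\varepsilon>0$, it bootstraps a whole ciphertext in time $N^{1+\varepsilon}$ with modulus $N^{O(1/\varepsilon)}$. Layered circuits of width at least $N$ are therefore evaluated in time $N^{\varepsilon}$ per gate. The leveled scheme is secure under ring-LWE with a polynomial modulus, and unbounded depth needs the customary circular-security assumption. All error bounds hold in the worst case.

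## 1 Introduction

Homomorphic encryption (HE) lets a server compute on a client's data without seeing it. Large computations rely on packing, where one ciphertext holds many values in separate slots. Rearranging these values requires masks, and a mask consumes a multiplicative level just as a product does.

This cost shapes the design of encrypted training. In HETAL, Lee et al. (2023) fine-tune a softmax layer under the CKKS scheme. They arrange their matrix products to avoid transposition, and they introduce a partial rotation for the purpose of saving one level. Even so, they work with a modulus of about $2^{1555}$ in dimension $2^{16}$. Their design raises the question of whether masks and products on packed data need to consume the modulus at all.

The answer matters for security as well, because the modulus governs the strength of the lattice assumption. Gentry, Halevi and Smart (2012) obtained polylogarithmic overhead per gate, but with a quasi-polynomial modulus. Brakerski and Vaikuntanathan (2014) showed that a polynomial modulus, as used in ordinary public-key encryption, suffices for bootstrapping. The cost in that regime was reduced by Ducas and Micciancio (2015), Micciancio and Sorrell (2018), and Liu and Wang (2023), who reached $\tilde O(1)$ ring multiplications per message. A ring multiplication takes $\tilde\Theta(N)$ time, so a factor of about $N$ still separated the two regimes.

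In this paper, we reduce that factor to $N^\varepsilon$. Our contributions are the following.

- We propose **SPHERE**, which bootstraps $\Omega(N)$ packed bits in time $N^{1+\varepsilon}$ with a polynomial modulus (Theorem 1). This amounts to $N^{-1+\varepsilon}$ ring multiplications per bit. No sparse secret or smaller auxiliary ring is used.
- We construct a slot-wise product in which the error in each slot of one operand is multiplied only by the bit in the same slot of the other (Theorem 4). This is the main new idea. We store messages in coefficients and sort their exponent vectors by Euclidean length. A sphere contains no three collinear points, so the ring product of two spherical pieces contains their slot-wise product.
- We show that any rearrangement of slots, including transposition, has additive error (Proposition 5). As an application, the training task of HETAL can be run bit-exactly, for any number of steps, with one polynomial modulus (Corollary 8).

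## 2 Preliminaries

### 2.1 Ring and Parameters

Write $[r]=\{0,\dots,r-1\}$. Fix an integer $k\ge2$, and let $h$ be a sufficiently large power of two. By the prime number theorem, there are distinct primes $p_1,\dots,p_k$ in $(2h,4h)$. Put $m=\prod_i p_i$ and

$$R=\mathbb Z[X_1,\dots,X_k]/(\Phi_{p_1}(X_1),\dots,\Phi_{p_k}(X_k)).$$

This is the $m$-th cyclotomic ring, of dimension $N=\prod_i(p_i-1)$. It has the basis $X^u=\prod_iX_i^{u_i}$ with $u_i\in[p_i-1]$. We write $f_u$ for the coefficients of $f$ and $\|f\|=\max_u|f_u|$. Then

$$\|fg\|\le\delta\|f\|\|g\|,\qquad \delta=2^kN.$$

Indeed, modulo the polynomials $X_i^{p_i}-1$, each coefficient of $fg$ is a sum of at most $N$ products. Each of the $k$ remaining reductions at most doubles the norm.

The **slots** are the points of $\mathcal S=[h]^k$. Their number is $n=h^k\ge4^{-k}N$, and $h\le N^{1/k}$. Let $G_i$ be the group of automorphisms $X_i\mapsto X_i^j$, $1\le j<p_i$, that fix the other variables.

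The modulus $q$ is a prime with $q\equiv1\pmod m$. Put $R_q=R/qR$ and $\ell=\lceil\log_2q\rceil$. We assume $\ell\le\log^2N$, which our final choice of $q$ satisfies. Each $\Phi_{p_i}$ has $p_i-1$ distinct roots modulo $q$. Evaluation at all tuples of roots is a ring isomorphism $F:R_q\to\mathbb Z_q^N$.

Time means bit operations on a random-access machine. The notation $\tilde O$ hides powers of $\log N$ and constants depending on $k$. A product in $R_q$ takes time $\tilde O(N)$. The constants in the exponents of $N^{O(1)}$ and $N^{O(k)}$ do not depend on $k$.

### 2.2 Homomorphic Encryption: RLWE Pairs

Let $\chi$ be an efficiently samplable distribution on elements of $R$ of norm at most $B$, where $1\le B\le N^{O(1)}$. The secret key is $s\leftarrow\chi$.

A **pair** $c=(c_0,c_1)\in R_q^2$ has **phase** $\phi(c)=c_0+c_1s$. A *fresh pair for* $z$ is $(z+e-as,a)$, with $a$ uniform and $e\leftarrow\chi$. The switching key $K_z$ consists of fresh pairs for $2^tz$, $t\in[\ell]$. Put $\kappa=\ell\delta B$. We use four standard operations.

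- **Linear combination.** Adding pairs, or multiplying a pair by an element of $R_q$, acts exactly on the phase.
- **Gadget product.** Write $f\in R_q$ as $\sum_{t<\ell}2^tf^{(t)}$, where each $f^{(t)}$ has binary coefficients. For a tuple of pairs $C=(C_t)_{t<\ell}$, let $f\circ C=\sum_tf^{(t)}C_t$. Suppose that
$$\phi(C_t)=2^tz+e_t,\qquad\|e_t\|\le E. \tag{1}$$
Then $f\circ C$ has phase $fz$, up to an error of norm at most $\ell\delta E$.
- **Automorphism.** The pair $\mathsf{Aut}_\sigma(c)=(\sigma(c_0),0)+\sigma(c_1)\circ K_{\sigma(s)}$ has phase $\sigma(\phi(c))$, up to an error of norm at most $\kappa$.
- **External product.** For $C$ as in (1), put $d=c_1\circ C$ and $C\boxdot c=c_0\circ C+(0,d_0)+d_1\circ K_{s^2}$. Its phase is within $\kappa$ of $\phi(c_0\circ C)+s\,\phi(d)$. Hence it equals $z\,\phi(c)$, up to an error of norm at most
$$2\ell\delta^2BE+\kappa. \tag{2}$$

A **packed ciphertext** is a tuple of pairs $C=(C_t)_{t<\ell}$. It encrypts $x\in\mathbb Z^{\mathcal S}$ with integer error $(e_{t,u})$ if

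$$\phi(C_t)_u\equiv2^tx_u+e_{t,u}\pmod q\qquad(t\in[\ell],\ u\in\mathcal S).$$

Coefficients outside $\mathcal S$ are unconstrained. An *error bound* is a number $E\ge1$ with $|e_{t,u}|\le E$ for all $t,u$. A public vector $x$ has the error-free encryption $C_t=(2^t\sum_ux_uX^u,0)$. A vector whose length $W\ge n$ is a power of two is stored in $W/n$ packed ciphertexts.

### 2.3 Threat Model

The server follows the protocol and sees the public key, the evaluation key and the ciphertexts. It receives no decryptions. We require IND-CPA security against such a server.

The **RLWE assumption** for $(R,q,\chi)$ says that polynomially many fresh pairs for $0$ are computationally indistinguishable from uniform pairs. For suitable Gaussian $\chi$, it follows from the quantum hardness of approximating shortest vectors in ideal lattices of $R$ within a factor $qN^{O(1)}$ (Lyubashevsky et al., 2010; 2013). That factor is polynomial for our modulus. **Circular RLWE** asserts in addition that the pairs published in step 1 below are jointly pseudorandom.

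## 3 Protocol

### 3.1 SPHERE Protocol

A *layered circuit* of depth $D$ and width $W$ has at most $W$ inputs and $D$ layers of at most $W$ gates. Each gate is an arbitrary Boolean function of two bits from the preceding layer. Wiring and fan-out are unrestricted. We round $W$ up to a power of two.

**Protocol 1.**

1. The client draws $s\leftarrow\chi$ and publishes a fresh pair $\mathsf{pk}$ for $0$. It also publishes the evaluation key. This consists of $K_{s^2}$, the keys $K_{\sigma(s)}$ for $\sigma\in G_1\cup\dots\cup G_k$, and a bootstrapping key. The last is an encrypted vector, made of fresh pairs, that holds the binary digits of $Fs\in[q]^N$ and a constant $1$.
2. The client encrypts $x\in\{0,1\}^{\mathcal S}$ as $C_t=r\cdot\mathsf{pk}+(2^t\sum_ux_uX^u+e_0,\ e_1)$, with new $r,e_0,e_1\leftarrow\chi$ for each $t$. The error is at most $3\delta B^2$.
3. For each layer, the server does the following.
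   - (a) It routes the two inputs of every gate into vectors $x$ and $y$ (Section 4.3).
   - (b) It computes $\sum_{\alpha,\beta\in\{0,1\}}\mu_{\alpha\beta}\odot(x^{\alpha}\odot y^{\beta})$ (Section 4.2). Here $\odot$ is the slot-wise product, $x^1=x$, $x^0=1-x$, and the public masks $\mu_{\alpha\beta}$ hold the truth tables.
   - (c) It bootstraps every packed ciphertext (Section 4.4).
4. To decrypt $C$, the client forms $c=\lfloor q/2\rfloor\circ C$. It outputs $0$ or $1$ in slot $u$ according to whether $\phi(c)_u/q$ is closer to $0$ or to $1/2$ modulo $1$.

**Theorem 1.** *Fix $k\ge2$. For every sufficiently large $h$, there is a modulus $q=N^{O(k)}$ for which the following hold.*

*(a) A packed ciphertext has $\tilde O(N)$ bits, holds at least $4^{-k}N$ message bits, and is bootstrapped in time $\tilde O(N^{1+8/k})$.*

*(b) Every layered circuit of depth $D$ and width $W$, with $N\le W\le N^{\log N}$, is evaluated in time $DW\cdot\tilde O(N^{8/k})$. Decryption is always correct.*

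*(c) Protocol 1 has an evaluation key of $\tilde O(N^{1+1/k})$ bits and is IND-CPA secure under circular RLWE. If $W$ and a polynomial $D$ are fixed in advance, a variant satisfying (a) and (b) is IND-CPA secure under RLWE alone. Its evaluation key has $D\cdot\tilde O(N^{1+3/k})$ bits.*

Taking $k>8/\varepsilon$ gives the claims of the abstract. The proof is in Appendix C.

### 3.2 Security Analysis

Protocol 1 publishes encryptions of functions of $s$ under $s$ itself, as is usual for bootstrapping (Gentry, 2009). The leveled variant uses independent keys $s_0,s_1,\dots$ and encrypts functions of $s_j$ only under $s_{j+1}$. Passing from one key to the next adds error without multiplying it, so the modulus remains polynomial. Appendix C.2 gives the construction and the reduction.

## 4 Algorithm

We first construct coefficient masks with additive error. From them we obtain the slot-wise product, and then routing and bootstrapping. Proofs are in Appendices A and B.

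### 4.1 Masking without Levels

Let $T:R\to R$ be $\mathbb Z$-linear. An algorithm **realizes $T$ with noise $\nu$** if it maps every pair $c$ to a pair of phase $T\phi(c)+e$ with $\|e\|\le\nu$. The phase of $c$ may be any element of $R_q$.

Let $\psi$ be an injective map from a subset of $[p_i-1]$ to $[p_i-1]$. The **local map** $T_{i,\psi}$ replaces the exponent $u_i$ of each basis monomial by $\psi(u_i)$. It deletes the monomial if $\psi(u_i)$ is undefined. Local maps do not increase the norm.

**Lemma 2.** *Every local map can be realized with noise $4h\kappa$ in time $\tilde O(hN)$.*

For $w\in[kh^2]$, define the sphere

$$\mathcal S_w=\{u\in\mathcal S:\ u_1^2+\dots+u_k^2=w\}.$$

These sets partition $\mathcal S$. Let $\Pi_w$ keep the coefficients indexed by $\mathcal S_w$ and delete all others. Put $\eta=4kh^2\kappa$.

**Lemma 3.** *There is an algorithm $\mathsf{Split}$ that realizes all the maps $\Pi_w$, each with noise $\eta$, in total time $\tilde O(h^4N)$.*

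### 4.2 Slot-wise Multiplication

Let $H$ send $X^{2u}$ to $X^u$ for $u\in\mathcal S$ and delete all other basis monomials. It is a composition of $k$ local maps, so it can be realized with noise $4kh\kappa\le\eta$.

**Algorithm 1** (the product $C\odot C'$).

1. Apply $\mathsf{Split}$ to every pair of $C$ and $C'$. This gives tuples $C^w$ and $C'^w$ for $w\in[kh^2]$.
2. For all $w$ and $t$, compute $C^w\boxdot C'^w_t$.
3. Apply $H$ to this pair, and then apply $\Pi_w$.
4. For each $t$, output the sum of these pairs over $w$.

**Theorem 4.** *Let $C$ encrypt $x\in\{0,1\}^{\mathcal S}$ with error bound $E$. Let $C'$ encrypt $y\in\mathbb Z^{\mathcal S}$ with error $(e_{t,u})$. Then $C\odot C'$ encrypts $x\odot y$ with error*

$$x_ue_{t,u}+\nu_{t,u},\qquad|\nu_{t,u}|\le PE,$$

*where $P=8kh^2\ell\delta^2B\eta=N^{O(1)}$. The running time is $\tilde O(h^6N)$.*

The bound on $\nu$ does not involve the error of $C'$. Hence a long chain of multiplications by low-error bits accumulates error only linearly.

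### 4.3 Routing

Index a vector of length $W$ by the binary digits of the ciphertext number and of $u_1,\dots,u_k$. Define $(\mathsf{Flip}_jx)_v=x_{v\oplus2^j}$. This operation either reorders ciphertexts or is a local map.

We now have three **instructions** on encrypted vectors. Each costs $\tilde O(h^6N)$ per packed ciphertext. They act on errors as follows, position by position and for each gadget index $t$.

| Instruction | Error of the result | Bound on each entry of $\nu$ |
|---|---|---|
| $x\pm y$ | $e(x)\pm e(y)+\nu$ | $P$ |
| $\mathsf{Flip}_jx$ | $\mathsf{Flip}_je(x)+\nu$ | $P$ |
| $x\odot y$, with $x$ binary of error bound $E$ | $x\odot e(y)+\nu$ | $PE$ |

*Table 1. Error rules. A public mask has $E=1$.*

The rest of the error analysis uses only these rules.

**Proposition 5.** *For any public map $\pi:[W]\to[W]$, an encryption of $x$ can be turned into an encryption of $(x_{\pi(v)})_v$. This takes $O(\log W)$ instructions on vectors of length $2W$. The error bound increases by an additive term $O(P\log W)$.*

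### 4.4 Bootstrapping

A **sum layer** of fan-in $g$ and word length $L$ maps $x\in\{0,1\}^W$ to the vector with entries

$$\mathrm{bit}_{\tau(v)}\Big(\sum_{j<g}a_{v,j}\,x_{\pi_j(v)}\Big).$$

The weights $a_{v,j}\in[2^L]$, the bit positions $\tau(v)\in[L]$ and the maps $\pi_j$ are public.

**Proposition 6.** *A sum layer can be evaluated with $O(g^2L+g\log W)$ instructions on vectors of length at most $2W$. An input error bound $E$ gives an output error bound $O(g^2LP^2E\log W)$.*

**Proposition 7.** *Let $C$ encrypt $x\in\{0,1\}^{\mathcal S}$ with error bound $E\le q/(16\ell)$. Then decryption returns $x$. Moreover, $x$ is computed from the bits held by the bootstrapping key by $k$ sum layers with*

$$L=\lceil\log_2(32q(4hq)^k)\rceil,\qquad g=4hL+1,$$

*and width $O(NL)$. The layers can be constructed from $C$ in time $\tilde O(hN)$.*

To bootstrap $C$, the server evaluates these layers on the bootstrapping key. The error is multiplied by a polynomial only $k$ times.

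## 5 Complexity Results

### 5.1 Comparison

| Method | Modulus | Time per refreshed bit |
|---|---|---|
| Gentry–Halevi–Smart (2012) | quasi-polynomial | $\tilde O(1)$ |
| Ducas–Micciancio (2015) | polynomial | $\tilde O(N^2)$ |
| Micciancio–Sorrell (2018) | $N^{O(1/\varepsilon)}$ | $\tilde O(N^{1+\varepsilon})$ |
| Liu–Wang (2023) | polynomial | $\tilde O(N)$ |
| **SPHERE** | $N^{O(1/\varepsilon)}$ | $N^{\varepsilon}$ |

*Table 2. Amortized bootstrapping cost, counting a ring multiplication as $\tilde O(N)$.*

The comparison is asymptotic. Our bound improves on that of Liu and Wang only for $k>8$. We have not implemented the scheme, and we do not expect it to compete with CKKS at current parameter sizes.

### 5.2 Encrypted Training

Consider softmax regression with $b$ features, $c$ classes and mini-batches of size $a$, where $N\le abc\le\mathrm{poly}(N)$. Use fixed-point arithmetic with polylogarithmic word length.

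**Corollary 8.** *Protocol 1 performs each step of Nesterov's accelerated gradient method in time $abc\cdot\tilde O(N^{8/k})$. The decrypted weights agree bit for bit with the unencrypted fixed-point computation. The modulus depends neither on the number of steps nor on the range of the logits.*

### 5.3 Power-of-Two Rings

Most HE libraries use power-of-two cyclotomics. Our result extends to these rings when the circuit is wider.

**Proposition 9.** *Theorem 1(b) and (c) hold over $\mathbb Z[X]/(X^N+1)$, with $N=(2h)^k$, for $W\ge N^2$. Ciphertexts are then processed in blocks of $N$, with (a) holding in amortization. The evaluation keys grow by a factor of at most $N$.*

## 6 Related Work

**Bootstrapping with a polynomial modulus.** Asymmetric error growth originates in the scheme of Gentry, Sahai and Waters (2013). Brakerski and Vaikuntanathan (2014) and Alperin-Sheriff and Peikert (2014) used it to run branching programs on indicator vectors, as we do in Proposition 6. Splitting decryption into a constant number of transform stages is due to Micciancio and Sorrell (2018); see also Guimarães et al. (2023). Using a key for $s^2$ to form external products follows the scheme-switching technique of De Micheli et al. (2024).

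The closest work is that of Liu and Wang (2023). They also use a tensor product of cyclotomic rings, and they remove the cross terms of a packed product by a trace. Their number of slots is a fractional power of the ring dimension. Removing the cross terms sphere by sphere raises it to $\Omega(N)$.

Zheng et al. (2026), whose paper we know only by its title, report bootstrapping a single LWE ciphertext with $\tilde O(1)$ polynomial multiplications. Per message, this is again $\tilde O(N)$ time.

**Coefficient operations and routing.** Homomorphic traces were used for linear maps by Alperin-Sheriff and Peikert (2013). Chen et al. (2021) multiply by the inverse of the degree before taking the trace. Lemma 2 combines these two techniques. Proposition 9 relies on the ciphertext transposition of Park (2025); see also Bae et al. (2026). Routing packed data through Beneš networks is due to Gentry, Halevi and Smart (2012). Ma et al. (2024) study its cost in levels for ordinary slots.

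**Progression-free sets.** Behrend (1946) used spheres to construct sets without three-term progressions. Coppersmith and Winograd (1990) used such sets to extract independent products from a larger bilinear map. Theorem 4 applies that principle to the phase of a ciphertext, including its error.

## 7 Conclusion

Masks, permutations and multiplications by encrypted bits can all be performed on $\Omega(N)$ slots with additive error. This gives fully homomorphic encryption with a polynomial modulus and overhead $N^\varepsilon$. We leave open whether one fixed polynomial modulus permits overhead $N^{o(1)}$, and whether the slot-wise product can be made practical.

## A Masks and Products

### A.1 Proof of Lemma 2

Let $\mathrm{Tr}_i=\sum_{\sigma\in G_i}\sigma$. This map is linear over the subring generated by the other variables. The value $\mathrm{Tr}_i(X_i^j)$ is $p_i-1$ if $p_i\mid j$, and $-1$ otherwise. For $a,b\in[p_i-1]$ we have $p_i\nmid b+1$. Therefore

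$$\mathrm{Tr}_i\big((X_i^{-a}-X_i)X_i^b\big)=\begin{cases}p_i&a=b,\\0&a\ne b.\end{cases}$$

Define

$$\gamma_\sigma=p_i^{-1}\sum_{a\in\mathrm{dom}\,\psi}\sigma^{-1}\big(X_i^{\psi(a)}\big)(X_i^{-a}-X_i)\in R_q.$$

Checking on basis monomials gives $T_{i,\psi}f=\sum_{\sigma\in G_i}\sigma(\gamma_\sigma f)$ for all $f\in R_q$.

On input $c$, output $\sum_{\sigma\in G_i}\mathsf{Aut}_\sigma(\gamma_\sigma c)$. The pair $\gamma_\sigma c$ has phase exactly $\gamma_\sigma\phi(c)$. The elements $\gamma_\sigma$ are large, but they are applied before any new noise is introduced. Thus the output phase is $T_{i,\psi}\phi(c)$ plus fewer than $4h$ errors of norm at most $\kappa$. The computation uses $\tilde O(h)$ ring operations. ∎

### A.2 Proof of Lemma 3

Let $\Pi_w^{(i)}$ keep the monomials with $u_1,\dots,u_i\in[h]$ and $u_1^2+\dots+u_i^2=w$. Then $\Pi^{(0)}_0$ is the identity, $\Pi^{(0)}_w=0$ for $w\ne0$, and $\Pi^{(k)}_w=\Pi_w$. Let $M_{i,a}$ be the local map that keeps exactly the monomials with $u_i=a$. We have

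$$\Pi_w^{(i)}=\sum_{a\in[h]}M_{i,a}\,\Pi^{(i-1)}_{w-a^2},$$

where terms with a negative subscript vanish. Evaluate this recursion on pairs using Lemma 2. It takes at most $k^2h^3$ local maps.

Suppose that every pair at stage $i-1$ has noise at most $\eta_{i-1}$. After $M_{i,a}$, the old noise is supported on $u_i=a$. These supports are disjoint, so the sum of the old noises still has norm at most $\eta_{i-1}$. The $h$ local maps add at most $4h^2\kappa$. Since $\eta_0=0$, we get $\eta_k\le4kh^2\kappa=\eta$. ∎

### A.3 Proof of Theorem 4

Put $\xi_w=\sum_{u\in\mathcal S_w}x_uX^u$, so that $\|\xi_w\|\le1$. We first show that, for every $f\in R_q$,

$$\Pi_wH(\xi_w\cdot\Pi_wf)=\sum_{u\in\mathcal S_w}x_uf_uX^u. \tag{3}$$

The product $\xi_w\cdot\Pi_wf$ equals $\sum_{v,v'\in\mathcal S_w}x_vf_{v'}X^{v+v'}$. Every $X^{v+v'}$ is a basis monomial, since $v_i+v_i'\le2h-2\le p_i-2$. The map $\Pi_wH$ reads the coefficients at the exponents $2u$ with $u\in\mathcal S_w$. If $v+v'=2u$, the parallelogram law gives

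$$|v-v'|^2=2|v|^2+2|v'|^2-4|u|^2=0.$$

Thus $v=v'=u$, which proves (3).

Now fix $t$ and let $f=\phi(C'_t)$. By Lemma 3, the tuple $C^w$ satisfies (1) with $z=\xi_w$ and error at most $E+\eta$. This holds on all coefficients, because $\Pi_w$ deletes those outside $\mathcal S$. The pair $C'^w_t$ has phase within $\eta$ of $\Pi_wf$. By (2), step 2 produces the phase $\xi_w\cdot\Pi_wf$ up to an error of norm at most

$$\delta\eta+2\ell\delta^2B(E+\eta)+\kappa.$$

The maps $H$ and $\Pi_w$ do not increase this error, and realizing them adds at most $2\eta$. We have $E+\eta\le2E\eta$ and $\delta\eta+\kappa+2\eta\le4\delta\eta$. So the total for one $w$ is at most $8\ell\delta^2B\eta E$.

Sum over the $kh^2$ values of $w$ and apply (3). The output phase in slot $u$ is $x_uf_u+\nu_{t,u}$, with $|\nu_{t,u}|\le PE$. Substituting $f_u=2^ty_u+e_{t,u}$ gives the error formula.

The time is dominated by step 3, which calls $\mathsf{Split}$ $\ell kh^2$ times. ∎

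## B Routing and Bootstrapping

### B.1 Proof of Proposition 5

For a public mask $\mu$, call the following update a *stage*:

$$x\leftarrow x+\mu\odot(\mathsf{Flip}_jx-x).$$

Each position keeps its value or copies that of its neighbor across bit $j$. By Table 1, the error travels with the value and changes by at most $4P$.

We use the following fact (Beneš, 1964; Waksman, 1968). Every permutation of $2^d$ positions is a composition of $2d-1$ stages. The sequence of bits $j$ is fixed, and the masks can be found in time $2^d\,\mathrm{poly}(d)$.

For a general $\pi$, pad $x$ with zeros to length $2W$. To each $v$ in the image of $\pi$, assign an interval whose length is the least power of two that is at least $|\pi^{-1}(v)|$. The lengths sum to less than $2W$. Place the intervals consecutively in decreasing order of length, so that each starts at a multiple of its length.

One permutation moves each such $x_v$ to the start of its interval. Then, for $j=0,\dots,\log_2W-1$, every position with offset in $[2^j,2^{j+1})$ in its interval copies its neighbor across bit $j$. This fills the intervals. A second permutation delivers the copies to their destinations. There are $O(\log W)$ stages in all. ∎

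### B.2 Proof of Proposition 6

Each position $v$ performs binary addition column by column, with a counter $r$ that starts at $0$. For $i=0,\dots,L-1$ it does the following.

1. For each $j<g$, add $\mathrm{bit}_i(a_{v,j})\,x_{\pi_j(v)}$ to $r$.
2. Record $r\bmod2$, which is bit $i$ of the sum.
3. Replace $r$ by $\lfloor r/2\rfloor$.

By induction, $r<g$ at the start of each column. Hence $r\in[2g]$ throughout.

We store the counters as encrypted vectors $U_0,\dots,U_{2g-1}$, where $(U_r)_v$ indicates that the counter at $v$ equals $r$. Initially these vectors are public. The vectors $z=(\mathrm{bit}_i(a_{v,j})x_{\pi_j(v)})_v$ come from $g$ routings and $gL$ masks. They have an error bound $E'=O(PE\log W)$.

The three steps are carried out as follows, with simultaneous updates.

1. Set $U_r\leftarrow U_r+z\odot(U_{r-1}-U_r)$, with indices modulo $2g$.
2. Set $Y_i=\sum_{r\text{ odd}}U_r$.
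3. Set $U_r\leftarrow U_{2r}+U_{2r+1}$ for $r<g$, and $U_r\leftarrow0$ otherwise.

The output is $\sum_i\mu_i\odot Y_i$, where $\mu_i$ indicates $\tau(v)=i$. This gives the stated instruction count.

To bound the error, fix a position $v$ and a gadget index $t$. Let $e_r$ be the error of $U_r$ there, and put $\Lambda=\sum_r|e_r|$. By Table 1, one increment replaces $e_r$ by

$$(1-z_v)e_r+z_ve_{r-1}+\nu_r,\qquad|\nu_r|\le3PE'.$$

As $z_v\in\{0,1\}$, the old errors are only permuted. So $\Lambda$ grows by at most $6gPE'$. In a halving step each old error is used once, so $\Lambda$ grows by at most $gP$.

There are $gL$ increments and $L$ halvings, so $\Lambda=O(g^2LPE')$ at all times. Each $Y_i$ has error at most $\Lambda+gP$. The last sum selects one $Y_i$ at position $v$ and adds at most $2LP$. ∎

### B.3 Proof of Proposition 7

Let $c=\lfloor q/2\rfloor\circ C$. The binary digits of $\lfloor q/2\rfloor$ are constants, so $\phi(c)_u$ is within $\ell E$ of $\lfloor q/2\rfloor x_u$ modulo $q$. Since $\ell E+\frac12\le q/8$,

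$$\phi(c)_u/q\ \text{ is within }1/8\text{ of }x_u/2\text{ modulo }1. \tag{4}$$

Thus decryption is correct.

The map $F$ is a Kronecker product of $k$ Vandermonde matrices. Write it as a product of commuting factors $F_i$, where $F_i$ acts on coordinate $i$. Then

$$c_1s\equiv T_k\cdots T_1(Fs)\pmod q,$$

where $T_1=F_1^{-1}\mathrm{diag}(Fc_1)$ and $T_i=F_i^{-1}$ for $i>1$. Each $T_i$ is public and has fewer than $4h$ nonzero entries per row.

Lift these matrices, $Fs$ and $c_0$ to have entries in $[q]$. Over the integers, define

$$y^{(0)}=Fs,\qquad y^{(i)}=T_iy^{(i-1)},\qquad z=c_0+y^{(k)}.$$

Then $z\equiv\phi(c)\pmod q$. All entries of these vectors lie in $[0,2q(4hq)^k)$, so they are less than $2^L/16$.

Put $\theta=\lfloor2^L/q\rfloor$. We have $|\theta z_u/2^L-z_u/q|<1/16$. By (4), the number $(\theta z_u+2^{L-2})/2^L$ is within $3/16$ of $x_u/2+1/4$ modulo $1$. Hence

$$x_u=\mathrm{bit}_{L-1}\big(\theta z_u+2^{L-2}\big). \tag{5}$$

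Each entry of $y^{(i)}$ is a weighted sum of at most $4hL$ bits of $y^{(i-1)}$. So one sum layer computes all bits of $y^{(i)}$ from those of $y^{(i-1)}$, and it can pass the constant $1$ along. Use such layers for $i=1,\dots,k-1$.

The argument of (5) is likewise a weighted sum of at most $4hL$ bits of $y^{(k-1)}$ and the constant $1$. The $k$-th layer computes (5) and places the results in the first $n$ positions. Reducing the weights modulo $2^L$ changes none of these bits.

The matrices $T_i$, and hence all weights, can be listed in time $\tilde O(hN)$. ∎

## C Proof of the Main Theorem

### C.1 Correctness and Running Time

Let $P=N^{O(1)}$ be any value for which Table 1 holds. Steps 3(a) and 3(b) of Protocol 1 multiply an error bound by $O(P^2\log W)$. Each sum layer of Proposition 7 multiplies it by $\tilde O(h^2P^2)$, since $L=\tilde O(1)$ and $g=\tilde O(h)$.

Because $h^2\le N$, there is an integer constant $A$, independent of $k$, with the following property. For all large $h$, and whenever $\ell\le\log^2N$, the number $Q=N^A$ exceeds both of these factors and also exceeds $3\delta B^2$.

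Let $q$ be the least prime congruent to $1$ modulo $mQ^{k+3}$. Linnik's theorem (1944) says that the least prime congruent to $1$ modulo $M$ is at most $M^{O(1)}$. Thus

$$Q^{k+3}<q\le N^{O(k)},$$

and $\ell\le\log^2N$ does hold for large $h$.

We claim that every layer begins with error bound $Q^{k+1}$. This is true for fresh ciphertexts. After steps 3(a) and 3(b), the bound is $Q^{k+2}\le q/(16\ell)$, so Proposition 7 applies. The bootstrapping key has error at most $B\le Q$. After the $k$ sum layers, the error is at most $Q^{k+1}$. This proves the claim, and the final decryption is correct by Proposition 7.

Bootstrapping one ciphertext takes $\tilde O(h^2)$ instructions on vectors of $\tilde O(1)$ packed ciphertexts. Its time is therefore

$$\tilde O(h^8N)=\tilde O(N^{1+8/k}),$$

which also covers the computation of the public masks. This proves (a).

A layer of the circuit needs $W/n=O(W/N)$ bootstrappings and $O(\log W)$ further instructions on vectors of length at most $2W$. This proves (b).

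The evaluation key contains $O(h)$ switching keys and $\tilde O(1)$ packed ciphertexts, so it has $\tilde O(hN)$ bits.

### C.2 Security

**Single key.** By circular RLWE, all pairs published in step 1 can be replaced by uniform pairs. Once $\mathsf{pk}$ is uniform, $r\cdot\mathsf{pk}+(e_0,e_1)$ consists of two RLWE samples with secret $r$. It is therefore pseudorandom, and a hybrid over the ciphertext pairs gives IND-CPA security.

**Key chain.** Draw independent keys $s_0,s_1,\dots$ from $\chi$, and generate $\mathsf{pk}$ under $s_0$. Under $s_{j+1}$, publish switching keys for $s_j^2$ and for $\sigma(s_j)$, $\sigma\in G_1\cup\dots\cup G_k$. These include a key for $s_j$ itself.

Now $\mathsf{Aut}_\sigma$ takes a pair under $s_j$ to a pair under $s_{j+1}$, with the same noise $\kappa$. In particular, $\mathsf{Aut}_{\mathrm{id}}$ *forwards* a pair by one key. For operands under $s_j$, the external product becomes

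$$\mathsf{Aut}_{\mathrm{id}}(c_0\circ C)+d_0\circ K_{s_j}+d_1\circ K_{s_j^2},\qquad d=c_1\circ C.$$

This replaces $\kappa$ by $3\kappa$ in (2). The bound in Theorem 4 is unchanged, since $\delta\eta+3\kappa+2\eta\le4\delta\eta$.

Algorithm 1 consists of $3k+1$ rounds of local maps or external products, and each round reads only the preceding one. Hence each instruction advances the current key by at most $3k+1$.

Execute the instructions in order, running the $W/n$ bootstrappings of a layer in lockstep. Given $D$ and $W$, the sequence of instructions is fixed, and only the public masks vary. If step 3(b) ends under $s_j$, that layer's bootstrapping key encrypts the digits of $Fs_j$ under $s_{j+1}$. Execution continues from $s_{j+1}$. The client decrypts with the last key.

Before each instruction, forward its operands to the current key. Each encrypted operand comes from the current layer or from the end of the preceding one. It is therefore forwarded at most $J=\tilde O(h^2)$ times, which changes its error by at most $J\kappa$.

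It follows that Table 1 holds with $P$ replaced by $3PJ\kappa=N^{O(1)}$. Forwarding costs $\tilde O(h^2N)$ per packed ciphertext, which is within the cost of an instruction. So Appendix C.1 applies. The evaluation key has $D\cdot\tilde O(JhN)=D\cdot\tilde O(h^3N)$ bits.

Every pair published under $s_{j+1}$ is a fresh pair for a function of $s_j$. The last key is never encrypted, so RLWE lets us replace the pairs under it by uniform pairs. The preceding key is then no longer encrypted, and we repeat the argument. After polynomially many steps, all published pairs are uniform. We conclude as in the single-key case. This proves (c). ∎

### C.3 Proof of Corollary 8

A training step consists of two matrix products, a row-wise softmax with the maximum subtracted, and a linear update. These take $O(abc)$ word operations, arranged in depth $O(\log(abc))$. Each word operation, including comparison, division and rounded exponentiation, has a circuit of size polynomial in the word length.

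Inserting identity gates gives a layered circuit of width $\tilde O(abc)$ and depth $\tilde O(1)$. Theorem 1(b) gives the running time. By Appendix C.1, the outputs have error bound $Q^{k+1}$, so they are valid inputs to the next step. ∎

## D Proof of Proposition 9

Let $R=\mathbb Z[X]/(X^N+1)$ and $m=2N$. For $u\in[2h]^k$, write $X^u=X^{\sum_iu_i(2h)^{i-1}}$. Define slots, spheres and local maps by these digits. Adding two slot indices causes no carries, so (3) still holds.

Replace every pair by a block of $N$ pairs, with $Nn$ slots per block. Sums and external products act on each pair separately. Flipping a bit of the pair index only reorders the block.

It remains to replace Lemma 2. Suppose that the pairs of a block have phases $f_i=\sum_jM_{ij}X^j$. Park's transposition (2025) uses the identity

$$\sum_iM_{ij}X^i=\sum_\sigma\sigma(X)^{-j}\;\sigma\Big(N^{-1}\sum_i\sigma^{-1}(X)^if_i\Big),$$

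where $\sigma$ ranges over all $N$ automorphisms. It follows from $\sum_\sigma\sigma(X^{-j}f_i)=NM_{ij}$.

The inner and outer sums are parts of Fourier transforms of length $2N$ with root $X$. They take time $\tilde O(N^2)$ and act exactly on phases. The $N$ automorphisms each add noise at most $\kappa$, which is afterwards multiplied only by monomials. Thus the matrix of phases is transposed with noise at most $N\kappa$.

To apply a local map to a block, transpose it, reorder or zero its pairs, and transpose again. This has noise $2N\kappa$ and costs $\tilde O(N)$ per pair. Lemma 3 and Theorem 4 follow with $\eta=2khN\kappa$, so again $P=N^{O(1)}$.

The inverse evaluation map $F^{-1}$ is a product of $\log_2N$ butterfly matrices, each with two nonzero entries per row. Grouping them gives $k$ matrices with at most $2h$ nonzero entries per row. Hence Proposition 7 holds. We run its $N$ instances side by side on vectors of length $\tilde O(N^2)$, which occupy $\tilde O(1)$ blocks.

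Appendix C now applies with switching keys for all $N$ automorphisms. In the key chain, each local map advances the key by two instead of one. ∎
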